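# The Price of Delay in Constant-Rate Shaping Codes for Finite-State Channels with Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shaping code rewrites data so that a noiseless channel can carry it cheaply. For i.i.d. sources and finite-state channels, Liu, Li, Huang and Siegel found the least average cost $A_{\min}(f)$ of codes that write $f$ channel symbols per source symbol on average. We find the second-order term when the channel runs at the constant rate $f$ and the data must be recovered, without error, with delay $d\to\infty$. We allow any irreducible finite Markov source of positive entropy, any irreducible cost-diverse channel, and any $f$ interior to the rate–cost trade-off. With mean delay $d$, the least average cost is $A_{\min}(f)+(c_A\kappa+o(1))/d^2$, where $c_A\approx1.8936$. With peak delay $d$, the constant $\pi^2$ replaces $c_A$, provided the topological entropy of the source is less than $f$ times that of the channel. The coefficient $\kappa$ is explicit. It is proportional to the fourth power of the difference between the standard deviations of source information and channel information. When no cycle has zero cost, we obtain the corresponding expansions of the minimum cost per source symbol.

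## I. Introduction

In flash memory and in DNA synthesis, some symbol patterns are more expensive to write than others. A shaping code spends redundancy to make these patterns rare. Liu, Li, Huang and Siegel [1] determined how much can be gained on a finite-state channel with an i.i.d. source, extending the memoryless theory of [2]. Their result is a first-order limit, and their rate constraint holds only in the long-run average. A device that writes at a fixed speed must meet the constraint at every instant, and its data cannot wait indefinitely. This paper determines what those two requirements cost.

Noiseless channels with cost go back to Shannon [3], and the maxentropic chain under an average cost constraint was found in [4], [5]. Following [1], we call the minimization of cost per channel symbol at a given expansion factor $f$ the *type-I problem*. The minimization of cost per source symbol is the *type-II problem*. Their optimal values $A_{\min}(f)$ and $T_{\min}$ are given by [1, Theorems 5 and 6].

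Several constructions approach these values. The generalized Varn code of [1] reads $q$ uniform symbols at a time and comes within $O(1/q)$, with codewords of variable length. Arithmetic codes appear in [6], and codes based on state splitting in [7]. For uniform data and a memoryless target, the best one-to-one block matcher of length $n$ has normalized divergence of order $(\log n)/n$ [8], [9]. Optimal block matchers for targets with memory are described in [10]. Li, Chen and Asoodeh [11] recently found the first-order rate of zero-error fixed-length coding of a nonuniform source with prescribed output marginals. Their formula involves both Shannon and Hartley entropies, as does our condition for finite peak delay. When the output may be written at any speed, lossless coding has redundancy that decays exponentially with the delay [12].

We show that at constant rate the optimal type-I cost is

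$$A_{\min}(f)+\frac{c\,\kappa+o(1)}{d^2},\qquad \kappa=\frac{(\sigma_X-\sigma\sqrt f)^4}{2Sf^2\sigma^2H^2}.$$

Here $H$ and $\sigma_X^2$ are the entropy and varentropy rates of the source, which may be Markov. The channel is irreducible and cost-diverse, and we assume it has a maxentropic chain with parameter $S>0$ and entropy rate $H/f$. That chain has varentropy rate $\sigma^2$. For mean delay $d$, we have $c=4a^3/27$, where $-a$ is the first zero of the Airy function. For peak delay $d$, we have $c=\pi^2$, provided the channel has exponentially more paths of length $fn$ than the source has of length $n$.

The lower bound sharpens [1, Theorem 5] for every constant-rate code, whatever its memory. The matching codes keep the rate exactly and converge as $d^{-2}$. When $\kappa=0$, we prove only that the excess cost is $o(d^{-2})$.

Several ideas come from other settings. Inverse-square trade-offs between cost and buffering were found by Berry and Gallager [13] for fading channels, and a related Brownian control problem is solved in [14]. The logarithmic substitution that turns such a problem into an eigenvalue problem is classical [15]. Varentropy is an obstruction to finitary coding [16], and matching varentropies improves the approximate conversion of distributions [17], [18]. Our encoder subdivides intervals as in [6], [19], after sorting as in [17]. The new ingredients are a converse that covers every causal coupling of source and channel fluctuations, and a zero-error encoder that realizes the best coupling.

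Section II describes the source and the channel. Section III defines constant-rate codes and relates their cost to a backlog process. Section IV states the type-I and type-II theorems and proves the lower bounds. Section V constructs codes that attain them.

## II. Markov Sources and Finite-State Costly Channels

Logarithms are natural. From now on, $c$ and $C$ denote positive constants that may change from line to line.

### A. Chains on graphs

A *chain* $Q$ consists of a finite irreducible directed graph, other than a single cycle, with positive edge probabilities that sum to one at each vertex. Parallel edges are allowed. For a path $y$ of length $|y|$, let $Q(y)$ be the product of its edge probabilities. Let $h$ be the entropy rate.

Since $-\ln Q(e)-h$ has stationary mean zero, Poisson's equation gives a function $\gamma$ on the vertices such that

$$M(y)=-\ln Q(y)-h|y|+\gamma(\mathrm{end}\,y)-\gamma(\mathrm{start}\,y)\tag{1}$$

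has mean zero over the edges leaving each vertex. Thus $M$ is additive under concatenation, and along the chain $M(Y^t)$ is a martingale with bounded increments. The stationary variance $\sigma^2$ of these increments is the *varentropy rate*.

**Lemma 1.** *The following hold from every initial vertex.*

*(a) $e^{-C|y|}\le Q(y)\le Ce^{-c|y|}$, and $Q(|M(Y^t)|>s)\le2e^{-cs^2/t}$.*

*(b) $M(Y^t)/\sqrt t\to\mathcal N(0,\sigma^2)$ in distribution and in second moment.*

*(c) If $t\to\infty$ and $\theta\sqrt t\to0$, then $\ln\mathbb E e^{\theta M(Y^t)}=(\sigma^2+o(1))\theta^2t/2$.*

*They remain true if the edge probabilities vary and converge to positive limits.*

*Proof.* A path with as many edges as the graph has vertices must leave some vertex of out-degree at least two. This gives the upper bound on $Q(y)$, and the lower bound is immediate. The tail bound is Azuma's inequality.

The conditional variance of an increment is a function of the current vertex. Poisson's equation for that function shows that its average over $t$ steps is $\sigma^2+O(t^{-1/2})$ in $L^2$. So (b) follows from the central limit theorem for martingale arrays [20, Corollary 3.1].

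For (c), expand the exponential to second order. By (a), the remainder has mean $O(|\theta|^3t^{3/2})$. All these estimates are locally uniform in the edge probabilities. ∎

The source $X_1X_2\ldots$ is the edge sequence of a chain $P$ started at a known vertex. We write $H$, $\sigma_X^2$, $I$ and $\gamma_X$ for its versions of $h$, $\sigma^2$, $M$ and $\gamma$. By the Perron–Frobenius theorem, it has $\Theta(e^{tH_0})$ paths of length $t$ from each vertex, where $H_0$ is its topological entropy.

An i.i.d. source on $u\ge2$ letters is a chain with one vertex. In that case $H_0=\ln u$ and $\sigma_X^2=\operatorname{Var}(\ln P(X_1))$.

### B. The channel and its first-order limit

The channel is a finite irreducible directed graph with edge costs $w(e)\ge0$. The cost $W(y)$ of a path is the sum of its edge costs. We assume the graph is *cost-diverse*: some two paths with the same length and endpoints have different costs. Otherwise all codes have the same average cost.

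Consider the matrix whose $(i,j)$ entry is the sum of $e^{-Sw(e)}$ over the edges from $i$ to $j$. Let $\lambda(S)$ be its Perron root and $\rho$ its right eigenvector. There are $\Theta(e^{tC_0})$ paths of length $t$ from each vertex, where $C_0=\ln\lambda(0)$.

For $S>0$, the maxentropic chain $Q$ gives an edge $e$ from $i$ to $j$ the probability $e^{-Sw(e)}\rho_j/(\lambda\rho_i)$. Hence

$$-\ln Q(y)=SW(y)+|y|\ln\lambda+\ln\rho_{\mathrm{start}\,y}-\ln\rho_{\mathrm{end}\,y}.\tag{2}$$

From now on $h$, $\sigma^2$, $M$ and $\gamma$ refer to this chain. The standard formulas for derivatives of the Perron root give

$$h=\ln\lambda-S(\ln\lambda)',\qquad\sigma^2=S^2(\ln\lambda)'',\qquad h'=-\sigma^2/S.$$

If $\sigma$ were zero, $M$ would vanish identically, and (1) and (2) would contradict cost diversity. So $\sigma>0$.

Call $f$ *admissible* if $h(S)=H/f$ for some $S>0$. This is the case in which [1, Theorem 5] gives its formula. For this unique $S$, put

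$$A_{\min}(f)=\frac{H}{Sf}-\frac{\ln\lambda(S)}S,\qquad\Delta=|\sigma_X-\sigma\sqrt f|,\qquad\kappa=\frac{\Delta^4}{2Sf^2\sigma^2H^2}.\tag{3}$$

**Example 1.** The flash memory channel of [1] has vertices $00,01,10,11$. Its edges $000,001,\ldots,111$ have costs $1,2,4,4,2,3,4,4$. With $x=e^{-S}$, its Perron root satisfies $(\lambda-x)(\lambda-x^4)=x^7$. At $\lambda=1$ we find $S\approx0.2673$, $h\approx0.5706$ and $\sigma^2\approx0.2555$.

## III. Constant-Rate Codes: A Backlog Approach

### A. Codes and their delay

Let $t_n=\lfloor fn\rfloor$. A *constant-rate code with expansion factor $f$* maps source sequences to infinite channel paths $Y$ from a fixed vertex, in such a way that $Y^{t_n}$ is a function of $X^n$ for every $n$. Its *average cost* is

$$A=\limsup_{t\to\infty}\frac1t\,\mathbb EW(Y^t),$$

and its *total cost* is $fA$.

Let $D_n$ be the least $j$ such that all source paths of length $n$ that produce the observed $Y^{t_n}$ agree in their first $n-j$ symbols. The *peak delay* is the supremum of $D_n$ over all times and source sequences. The *mean delay* is $\limsup_n\frac1n\sum_{i\le n}\mathbb ED_i$.

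A variable-length code of [1] becomes a constant-rate code when it feeds a first-in first-out buffer that is read at rate $f$, with filler edges written whenever the buffer is empty. Block codes and sequential encoders can be run in the same way.

### B. The backlog

Let $\mathcal Y_n$ be the $\sigma$-field generated by $Y^{t_n}$, and let $P_Y$ be the law of $Y$. The *backlog* $K_n\ge0$ is the entropy of the conditional law of $X^n$ given the observed value of $Y^{t_n}$. It is a $\mathcal Y_n$-measurable random variable. Put

$$I_n=I(X^n),\qquad\hat I_n=\mathbb E[I_n\mid\mathcal Y_n],\qquad M_n=M(Y^{t_n}),\qquad\Lambda_n=\ln\frac{P_Y(Y^{t_n})}{Q(Y^{t_n})}.$$

The process $I_n$ is a martingale for the source, and $X^n$ determines $Y^{t_n}$. Therefore $\hat I_n$ is a $(\mathcal Y_n)$-martingale.

**Lemma 2.** *Consider a constant-rate code with finite mean delay.*

*(a) $\mathbb EK_n=o(n)$, and for every $S>0$,*

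$$\delta:=\limsup_n\frac{\mathbb E\Lambda_n}n=fSA+f\ln\lambda(S)-H\ \ge\ 0.\tag{4}$$

*(b) If $h(S)=H/f$, then $\delta=fS(A-A_{\min}(f))$ and*

$$K_n=\hat I_n-M_n+\Lambda_n+O(1).\tag{5}$$

*(c) For $0<\epsilon\le1/2$,*

$$\mathbb E|I_n-\hat I_n|+\mathbb E(K_n-HD_n)^+\le3\epsilon\,\mathbb ED_n+C\epsilon^{-1}\ln(1/\epsilon).\tag{6}$$

*The constants in (5) and (6) do not depend on the code.*

*Proof.* Since $D_{n+1}\le D_n+1$, we have $\sum_{i\le n}D_i\ge D_n^2/2$. Hence $\mathbb ED_n=O(\sqrt n)$. Also $K_n\le CD_n$, so $\mathbb EK_n=o(n)$.

Because $Y^{t_n}$ is a function of $X^n$,

$$K_n=\mathbb E[-\ln P(X^n)\mid\mathcal Y_n]+\ln P_Y(Y^{t_n})=nH+\hat I_n+\Lambda_n+\ln Q(Y^{t_n})+O(1).$$

Taking expectations and using (2) gives (4), where $\mathbb E\Lambda_n\ge0$ because it is a divergence. Using (1) instead gives (5). The formula for $\delta$ in (b) follows from (3) and (4).

For (c), put $J=I_n-I_{n-D_n}$. Apply Lemma 1(a) with a union bound over the values of $D_n$:

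$$\Pr(|J|>\epsilon D_n+s)\le\sum_{j\ge1}2e^{-c(\epsilon j+s)^2/j}\le C\epsilon^{-2}e^{-2c\epsilon s}.$$

Thus $\mathbb E|J|\le\epsilon\,\mathbb ED_n+C\epsilon^{-1}\ln(1/\epsilon)$.

Both $D_n$ and $X^{n-D_n}$ are $\mathcal Y_n$-measurable, so $\mathbb E|I_n-\hat I_n|\le2\mathbb E|J|$. The conditional entropy of the last $D_n$ symbols is at most their cross-entropy with respect to $P$. Therefore $K_n\le HD_n+\mathbb E[J\mid\mathcal Y_n]+O(1)$, and (6) follows. ∎

### C. A lower bound on the normalized divergence

Fix a free ultrafilter on the positive integers. For random variables $b_n$, let $\langle b_n\rangle$ be the limit of $\frac1n\sum_{i\le n}\mathbb Eb_i$ along it. This average is linear and monotone, and it does not exceed the corresponding upper limit.

**Lemma 3.** *Let $f$ be admissible. Consider codes indexed by $d\to\infty$, with mean delay at most $d$ and $A-A_{\min}(f)=O(d^{-2})$. Put $z_n=K_n/(Hd)$. Then*

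$$\langle(z_n-D_n/d)^+\rangle\to0.\tag{7}$$

*Moreover, if $g:[0,\infty)\to\mathbb R$ is nondecreasing and $C^2$, with $g$, $g'$ and $g''$ bounded, then*

$$d^2\,(A-A_{\min}(f))\ge\kappa\,\langle g'(z_n)-g(z_n)^2\rangle-o(1).\tag{8}$$

*Proof.* Put $m=Hd$ and $N=\lceil m^{3/2}\rceil$. Taking $\epsilon=m^{-1/2}$ in (6) gives (7), and also

$$\langle|I_n-\hat I_n|\rangle+\langle|I_{n+N}-\hat I_{n+N}|\rangle=O(\sqrt m\ln m)=o(\sqrt N).\tag{9}$$

If $\Delta=0$, then (8) follows from $\delta\ge0$. So assume $\Delta>0$.

Write $\partial K=K_{n+N}-K_n$, and similarly for the other processes. The quantity $\mathbb E[\partial\Lambda\mid\mathcal Y_n]$ is the divergence between the conditional law of the next $t_{n+N}-t_n=fN+O(1)$ edges and their law under $Q$. Telescoping gives

$$\langle\partial\Lambda\rangle\le N\delta=O(m^{-1/2}).\tag{10}$$

Since $\mathbb Ee^{-\partial\Lambda}\le1$, the negative part of $\partial\Lambda$ has mean at most 1. Hence $\langle|\partial\Lambda|\rangle=O(1)$.

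Let $\Phi$ be an antiderivative of $g$, and put

$$B_n=\Phi(z_{n+N})-\Phi(z_n)-g(z_n)\,\partial K/m\ \ge0.$$

We bound $\langle B_n\rangle$ from both sides.

*Upper bound.* Because $\mathbb EK_n=o(n)$, we have $\langle\Phi(z_{n+N})-\Phi(z_n)\rangle=0$. By (5) and the martingale property of $\hat I_n$,

$$\langle B_n\rangle=\langle g(z_n)\,\partial M\rangle/m+O(1/m).$$

Fix $b>0$ and put $\theta=bg(z_n)/m$. The variational formula for divergence and Lemma 1(c) give

$$\mathbb E[\theta\,\partial M\mid\mathcal Y_n]\le\mathbb E[\partial\Lambda\mid\mathcal Y_n]+(f\sigma^2+o(1))\theta^2N/2.$$

Since $m/N\to0$, it follows that

$$\frac{m^2}N\langle B_n\rangle\le\frac{m^2\delta}b+\frac{bf\sigma^2}2\langle g(z_n)^2\rangle+o(1).\tag{11}$$

*Lower bound.* Fix $R>0$ and put $\tau(s)=\min(|s|,R)$. As $g$ is nondecreasing, $B_n$ can only decrease if $\partial K$ is truncated to $[-R\sqrt N,R\sqrt N]$. Taylor's formula then gives

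$$\frac{m^2}NB_n\ge\tfrac12g'(z_n)\,\tau(\partial K/\sqrt N)^2-O(R^3\sqrt N/m).$$

Put $\alpha=\partial I/\sqrt N$ and $\chi=\partial M/\sqrt N$. By (5), (9) and the bound on $\langle|\partial\Lambda|\rangle$, we have $\langle|\partial K/\sqrt N-(\alpha-\chi)|\rangle\to0$. So we may replace $\partial K/\sqrt N$ by $\alpha-\chi$.

Since $\tau(\alpha-\chi)\ge|\tau(\alpha)-\tau(\chi)|$, the triangle inequality in $L^2$ yields

$$\mathbb E[\tau(\alpha-\chi)^2\mid\mathcal Y_n]\ge\Big(\mathbb E[\tau(\alpha)^2\mid\mathcal Y_n]^{1/2}-\mathbb E[\tau(\chi)^2\mid\mathcal Y_n]^{1/2}\Big)^2.\tag{12}$$

By Lemma 1(b), the conditional law of $\alpha$ tends uniformly to $\mathcal N(0,\sigma_X^2)$. By (10) and Pinsker's inequality, the total variation distance between the conditional law of $\chi$ and its law under $Q$ tends to zero on average. The latter law tends to $\mathcal N(0,f\sigma^2)$.

So the right side of (12) converges in mean, with respect to $\langle\cdot\rangle$, to a constant. This constant tends to $\Delta^2$ as $R\to\infty$. Since $g'$ is nonnegative and bounded,

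$$\frac{m^2}N\langle B_n\rangle\ge\frac{\Delta^2}2\langle g'(z_n)\rangle-o(1).\tag{13}$$

Combining (11) and (13) with $b=\Delta^2/(f\sigma^2)$ gives

$$m^2\delta\ge\frac{\Delta^4}{2f\sigma^2}\langle g'(z_n)-g(z_n)^2\rangle-o(1).$$

By Lemma 2(b), this is (8). ∎

## IV. Optimal Shaping Codes under a Delay Constraint

We begin with the type-I problem. Let $A_{\rm mean}(f,d)$ be the infimum of $A$ over constant-rate codes with expansion factor $f$ and mean delay at most $d$. Define $A_{\rm peak}(f,d)$ in the same way for peak delay. Let $-a\approx-2.3381$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $c_A=4a^3/27$.

**Theorem 4.** *Let the source be a chain, let the channel be irreducible and cost-diverse, and let $f$ be admissible. With $\kappa$ as in (3), as $d\to\infty$,*

$$A_{\rm mean}(f,d)=A_{\min}(f)+\frac{c_A\kappa+o(1)}{d^2}.$$

*If $H_0<fC_0$, then also*

$$A_{\rm peak}(f,d)=A_{\min}(f)+\frac{\pi^2\kappa+o(1)}{d^2}.$$

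*If $H_0>fC_0$, no code has finite peak delay.*

**Remark 1.** For a uniform i.i.d. source, $H_0=fh<fC_0$ holds automatically. For any source, the $d^{-2}$ term vanishes exactly when $\sigma_X^2/H=\sigma^2/h$, the condition called resonance in [18]. We do not determine the next term in that case. Nor do we treat peak delay when $H_0=fC_0$.

Both halves of the proof use the function $g_*=-\psi'/\psi$, with $\psi$ chosen as follows.

| Constraint | Domain | $\psi(z)$ | $\omega=g_*'-g_*^2=-\psi''/\psi$ |
|---|---|---|---|
| peak | $(0,1)$ | $\sin\pi z$ | $\pi^2$ |
| mean | $(0,\infty)$ | $\mathrm{Ai}(2az/3-a)$ | $c_A(3-2z)$ |

In both cases $\psi$ is entire of order less than two. Its zeros $x_j$ are real and simple and lie outside the domain. Hadamard's factorization theorem gives

$$g_*'(z)=\sum_j(z-x_j)^{-2}.\tag{14}$$

So $g_*$ is increasing, and $|g_*|\sim1/s$ at small distance $s$ from a finite endpoint. In the mean case, $g_*'(z)\to0$ as $z\to\infty$, and hence $g_*(z)\sim\sqrt{2c_Az}$.

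*Proof of Theorem 4, lower bounds.* We may restrict attention to sequences of codes with $A-A_{\min}(f)=O(d^{-2})$, so that Lemma 3 applies.

For peak delay, fix $0<\beta<\pi$. Take $g(z)=\beta\tan(\beta(z-\tfrac12))$ on $[0,1]$, and extend it so that it satisfies the hypotheses of Lemma 3. Then $g'-g^2$ is Lipschitz and equals $\beta^2$ on $[0,1]$. By (7), $\langle(z_n-1)^+\rangle\to0$. So the right side of (8) tends to $\kappa\beta^2$. Now let $\beta\uparrow\pi$.

For mean delay, fix $\eta>0$. Choose $R$ so that $g_*>0$ and $g_*'\le\eta$ on $[R,\infty)$. Take $g(z)=g_*(z+\eta)$ on $[0,R]$. Beyond $R$, let $g'$ be $g_*'(z+\eta)$ times a smooth cutoff that falls from 1 to 0 on $[R,R+1]$. Then $0\le g(z)\le g_*(z+\eta)$ for $z\ge R$, and so for all $z\ge0$,

$$g'(z)-g(z)^2\ge c_A(3-2z-2\eta)-\eta.$$

By (7), $\langle z_n\rangle\le1+o(1)$. Apply (8) and let $\eta\downarrow0$.

Finally, under peak delay $d$, the path $Y^{t_n}$ determines $X^{n-d}$ for every $n>d$. Counting paths gives $H_0\le fC_0$. ∎

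The upper bounds are proved in Section V. We now turn to the type-II problem, in which $f$ is free and may depend on $d$. Put $T_{\rm mean}(d)=\inf_{f>0}fA_{\rm mean}(f,d)$, and define $T_{\rm peak}(d)$ similarly.

**Theorem 5.** *Let the source and channel be as in Theorem 4, and suppose that no cycle has cost zero. Let $S^\star>0$ solve $\lambda(S^\star)=1$. Put $f^\star=H/h(S^\star)$, and let $\kappa^\star$ be the value of $\kappa$ at $f^\star$. Then*

$$T_{\rm mean}(d)=\frac H{S^\star}+\frac{c_Af^\star\kappa^\star+o(1)}{d^2}.$$

*If $H_0<f^\star C_0$, the same formula holds for $T_{\rm peak}(d)$, with $\pi^2$ in place of $c_A$.*

*Proof.* Theorem 4 with $f=f^\star$ gives the upper bounds.

For the lower bounds, take codes within $o(d^{-2})$ of the infimum, with expansion factors $f_d$. Their total costs are at most $H/S^\star+O(d^{-2})$. By (4), for each fixed $S>0$,

$$-f_d\ln\lambda(S)\le H(S/S^\star-1)+o(1).$$

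We have $(\ln\lambda)'(S^\star)=-H/(f^\star S^\star)$. Letting $S$ approach $S^\star$ from each side shows that $f_d\to f^\star$. Since $h'<0$, the factor $f_d$ is eventually admissible, and its parameter $S_d$ tends to $S^\star$.

By the last sentence of Lemma 1, the proofs of Lemma 3 and of the lower bounds apply along this sequence. It remains to check that $f_dA_{\min}(f_d)\ge H/S^\star$, which also supplies the hypothesis $A-A_{\min}(f_d)=O(d^{-2})$. We have $A_{\min}(f_d)=-(\ln\lambda)'(S_d)$, so convexity of $\ln\lambda$ gives

$$0=\ln\lambda(S^\star)\ge\ln\lambda(S_d)-(S^\star-S_d)A_{\min}(f_d)=H/f_d-S^\star A_{\min}(f_d).\qquad∎$$

## V. Design of Optimal Constant-Rate Codes

The encoder reads short source blocks and writes paths of variable length into a buffer. Sorting matches unlikely blocks to unlikely paths, which reduces the variance of the backlog to $\Delta^2$ per source symbol. A small tilt of the channel law then steers the buffer.

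Throughout this section $f$ is admissible and $m\to\infty$. Put

$$k=\lceil(\ln m)^{10}\rceil,\qquad\epsilon=m^{-5},\qquad\ell_0=\lceil k^{1/3}\rceil,\qquad\ell_\pm=\lceil fk\pm k^{3/4}\rceil.$$

A quantity is *negligible* if it is $O(\epsilon k^C)$ for some $C$. All estimates are uniform in the state of the encoder.

### A. Windows and steps

A *block* is a source path of length $k$. An *atom* is a channel path of length $Bk$. We fix the integer $B$ so large that $hB\ge H+2$, and that $Q(y)\le\epsilon^2P(x)/2$ for all atoms $y$ and blocks $x$. This is possible by Lemma 1(a). We identify a set of paths with the set of its infinite continuations.

A *window* is a set $G$ of lexicographically consecutive atoms from one vertex, with $Q(G)\ge\epsilon$. It is *full* if it contains all atoms from that vertex. Let $Q_G=Q(\cdot\mid G)$, with expectation $\mathbb E_G$. For a random atom $Y$, put $\mu(G)=\mathbb E_GM(Y)$.

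At most two paths of length $\ell_0$ have continuations both inside and outside $G$. Their $Q_G$-mass is at most $Ce^{-c\ell_0}/\epsilon$, which is negligible. This gives the following property.

**(W)** The window $G$ contains all continuations of some path of length $\ell_0$. Up to negligible total variation, $Q_G$ is a law under which the edges after the first $\ell_0$ follow the chain $Q$. In particular, $\mu(G)=O(k^{1/3})$.

Let $s$ be a source vertex, and let $G$ be a window at the channel vertex $v$. A *step* from $(s,G)$ assigns to each block $x$ from $s$ a path $y_x$ from $v$, with $|y_x|\le Bk$, and a window $G_x$ at the end of $y_x$. The sets $y_xG_x$ must be pairwise disjoint unions of atoms of $G$. The *loss* and the *displacement* of the step are

$$r(x)=\ln\frac{P(x)Q(G)}{Q(y_xG_x)},\qquad\zeta(x)=r(x)+I(x)-M(y_x)-\mu(G_x)+\mu(G).\tag{15}$$

Both are $O(k)$. Put

$$\Pi(s,G)=\gamma_X(s)-\gamma(v)-\ln Q(G)-\mu(G)=O(k^{1/3}).$$

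Applying (1) to both chains gives

$$\zeta(x)=h(|y_x|-fk)+\Pi(\mathrm{end}\,x,G_x)-\Pi(s,G).\tag{16}$$

### B. Sorted arithmetic coding

**Lemma 6.** *For every $(s,G)$ and every $|\theta|\le k^{-3/2}$, there is a step, called the $\theta$-step, for which a random block satisfies*

$$\mathbb Er=(f\sigma^2+o(1))\frac{\theta^2k}2,\qquad\mathbb E\zeta=-(f\sigma^2+o(1))\theta k,\qquad\mathbb E\zeta^2=(\Delta^2+o(1))k,$$

*up to negligible additive errors and uniformly in $\theta$. There is also an up step, with $\zeta(x)\ge k$ for all $x$. If $H_0<fC_0$, there is a down step, with $\zeta(x)\le-ck$ for all $x$.*

*Proof.* *Construction.* For an atom $Y$ of $G$, put

$$U=M(Y^{\ell_-})-\mathbb E_GM(Y^{\ell_-}),\qquad Q_\theta=(1+\theta U)\,Q_G.$$

Since $|\theta U|=O(k^{-1/2})$, the law $Q_\theta$ is within a factor $1+o(1)$ of $Q_G$. By (W) and Lemma 1(b), under either law, $U/\sqrt k\to\mathcal N(0,f\sigma^2)$ in distribution and in second moment.

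Order the atoms of $G$ by increasing $U$, breaking ties lexicographically. Lay them along $[0,1]$ as intervals with lengths given by $Q_\theta$. Atoms that share a prefix of length at least $\ell_-$ are then consecutive and in lexicographic order. Likewise, order the blocks by increasing $I(x)$ and lay them along $[0,1]$ with lengths $P(x)$.

Let $\mathcal A_x$ be the set of atoms whose intervals lie inside the interval of $x$. Each atom has $Q_\theta$-mass at most $\epsilon P(x)$, so

$$(1-2\epsilon)P(x)\le Q_\theta(\mathcal A_x)\le P(x),\qquad Q(\mathcal A_x)\ge Q(G)P(x)/4.\tag{17}$$

Call $x$ *good* if the atoms of $\mathcal A_x$ have a common prefix $y_x$ with $|y_x|\ge\ell_-$ and $Q(\mathcal A_x)\ge\epsilon Q(y_x)$. In that case, fix such a prefix. Then $\mathcal A_x=y_xG_x$ for a window $G_x$. If $x$ is not good, let $y_x$ be any atom of $\mathcal A_x$, and let $G_x$ be full. This defines the $\theta$-step.

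Let $\Omega$ be uniform on $[0,1]$. Let $X$ and $Y$ be the block and the atom whose intervals contain $\Omega$. They have laws $P$ and $Q_\theta$, and $\Pr(Y\notin\mathcal A_X)\le2\epsilon$.

*Almost every block is good.* Let $\mathcal T$ be the event that

$$|I(X)|\le k^{2/3},\qquad|M(Y^{\ell_-})|\le k^{2/3},\qquad\max_{\ell_-\le t\le\ell_+}|M(Y^t)-M(Y^{\ell_-})|\le k^{7/16}.$$

By Lemma 1(a) and the bound $Q_\theta\le2Q/\epsilon$, its complement has probability $O(ke^{-ck^{1/8}}/\epsilon)$. This is negligible. On $\mathcal T$, equation (1) gives

$$\ln\frac{Q(Y^{\ell_\pm})}{P(X)}=\mp(h+o(1))k^{3/4}.\tag{18}$$

The integer $j(x)=\lceil-\ln P(x)\rceil$ takes $O(k)$ values, all at least $ck$. For each such value $j$, put $q_j=Q(G)e^{-j}/(4\epsilon)$. The *$j$-stem* of an atom of $G$ is its shortest prefix that has length at least $\ell_-$ and $Q$-probability at most $q_j$. It exists by the choice of $B$.

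The atoms with a given $j$-stem occupy a subinterval of $[0,1]$. If the interval of $x$ lies inside that of a $j(x)$-stem, then $x$ is good by (17). So if $X$ is not good, one of two events occurs.

1. The $j(X)$-stem of $Y$ has length $\ell_-$. Then $Q(Y^{\ell_-})\le P(X)/(4\epsilon)$, which (18) excludes on $\mathcal T$.
2. For some $j$, the point $\Omega$ lies within $e^{1-j}$ of an endpoint of the interval of a $j$-stem longer than $\ell_-$.

A $j$-stem longer than $\ell_-$ has probability at least $cq_j$, by minimality. Distinct $j$-stems have disjoint sets of continuations, and all but at most two of these sets lie inside $G$. So there are $O(1+\epsilon e^j)$ such stems. The second event therefore has probability $\sum_jO(e^{-j}+\epsilon)$, which is negligible.

*The moments.* All variables in (15) are $O(k)$, so events of negligible probability contribute negligibly. If $x$ is good, then $U$ is constant on $\mathcal A_x$, and (17) gives $r(x)=\ln(1+\theta U)+O(\epsilon)$. Thus, up to a negligible error,

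$$\mathbb Er=\mathbb E_G[(1+\theta U)\ln(1+\theta U)]=(\tfrac12+o(1))\,\theta^2\,\mathbb E_GU^2.$$

For good $x$, the laws $Q_\theta$ and $Q$ agree after conditioning on $\mathcal A_x$. By the martingale property, $M(y_x)+\mu(G_x)$ is the mean of $M(Y)$ under this conditional law. Therefore, up to negligible errors,

$$\mathbb E[M(y_X)+\mu(G_X)]=\mathbb EM(Y)=\mu(G)+\theta\,\mathbb E_G[UM(Y)]=\mu(G)+\theta\,\mathbb E_GU^2,$$

where the last equality uses (W). Since $\mathbb EI(X)=0$ and $\mathbb E_GU^2=(f\sigma^2+o(1))k$, the first two formulas follow.

Now suppose that $\mathcal T$ holds, $X$ is good, and $Y\in\mathcal A_X$. Then $Q(y_X)\ge\epsilon P(X)/4$ by (17), so $|y_X|<\ell_+$ by (18). Consequently

$$\zeta=I(X)-U+O(k^{7/16}).$$

Both $I(X)$ and $U$ are nondecreasing functions of $\Omega$, so they are the quantile functions of their laws. Convergence in distribution and in second moment implies convergence of quantile functions in $L^2(0,1)$. Hence $(I(X)-U)/\sqrt k$ tends in $L^2$ to $\sigma_X-\sigma\sqrt f$ times the standard normal quantile function. This proves the third formula.

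*The other steps.* For the up step, let every $y_x$ be an atom of $\mathcal A_x$, and let $G_x$ be full. For the down step, start with the path of length $\ell_0$ given by (W). Extend it differently for each block, using paths of a common length $kH_0/C_0+O(1)$, and let $G_x$ be full. Both bounds on $\zeta$ follow from (16). ∎

### C. Steering the buffer

Fix $0<\eta<1$, and put $\nu=\Delta^2+\eta$ and $b=\nu/(f\sigma^2)$. Constants may now depend on $\eta$. Take $\psi$, $g_*$ and $\omega$ from Section IV. In the peak case, assume $H_0<fC_0$.

The encoder starts with a fixed path of length $L_0=\lceil m/(2h)\rceil$ and a full window. After $j$ blocks, it has produced a path $Y^{L_j}$ and is in a state $(s_j,G_j)$. Its *level* is

$$Z_j=h(L_j-fkj)+\Pi(s_j,G_j),\qquad z_j=Z_j/m.$$

It chooses its next step as follows.

- If $Z_j<k^2$, it uses the up step.
- In the peak case, if $Z_j>m-k^2$, it uses the down step.
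- Otherwise, it uses the $\theta$-step with $\theta=\min\{bg_*(z_j)/m,\ k^{-3/2}\}$.

On reading the block $x$, it appends $y_x$ and moves to $(\mathrm{end}\,x,G_x)$. Let $r_j$ be the loss of this step.

In the third case $\theta\ge-C/k^2$, so Lemma 6 applies. By (16), $Z_{j+1}-Z_j=\zeta=O(k)$. Hence $Z_j\ge k^2/2$ for every source sequence, and in the peak case also $Z_j\le m-k^2/2$.

**Lemma 7.** *This encoder defines a constant-rate code with expansion factor $f$, and*

$$fS(A-A_{\min}(f))\le\limsup_{J\to\infty}\frac1{Jk}\sum_{j<J}\mathbb Er_j.$$

*Its mean delay is at most $\limsup_J\frac1{JH}\sum_{j<J}\mathbb EZ_j+O(k)$. In the peak case, its peak delay is at most $m/H+O(k)$.*

*Proof.* Since $Z_j\ge k^2/2$, we have $L_j\ge f(j+1)k$. So $Y^{t_n}$ is a function of $X^n$.

The sets $\Gamma_j=Y^{L_j}G_j$ are nested, and $L_j\to\infty$. Hence the atom that follows position $L_j$ lies in $y_xG_x$, where $x$ is block $j+1$. By disjointness and induction, $Y^{L_j+Bk}$ determines the first $j+1$ blocks. That prefix is written by time $jk+Z_j/H+O(k)$. Each symbol of block $j+1$ is therefore counted in $D_n$ only during the first $Z_j/H+O(k)$ time units after it arrives. This gives both delay bounds.

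Finally,

$$\sum_{j<J}r_j=\ln\frac{P(X^{Jk})\,Q(\Gamma_0)}{Q(\Gamma_J)},\qquad Q(Y^{t_{Jk}})\ge Q(\Gamma_J).$$

Take expectations and apply (2). ∎

*Proof of Theorem 4, upper bounds.* Condition on the past and write $z=z_j$. For a function $\Phi$, put

$$\mathcal D\Phi=\frac{m^2}k\,\mathbb E[\Phi(z_{j+1})-\Phi(z)],\qquad\tilde r=\frac{m^2}k\,\mathbb Er_j.$$

We use three functions:

- $\Phi_1=-\ln\psi$, in both cases;
- $\Phi_2=zg_*(z)$, in the mean case only;
- $F=1/z+1/(1-z)$ in the peak case, and $F=1/z+z^2$ in the mean case.

In the mean case, (14) gives $\Phi_2''=\sum_j2|x_j|(z-x_j)^{-3}$, which is nonnegative and bounded. Differentiating $g_*'=g_*^2+\omega$ gives the identity

$$\tfrac12\Phi_2''-g_*\Phi_2'=3c_A(1-z).\tag{19}$$

In particular, $g_*\Phi_2'=O(1+z)$.

One step changes the distance from $z$ to any point outside the domain by a factor $1+O(1/k)$. By the formulas above, it changes each of $\Phi_1''$, $\Phi_2''$ and $F''$ by a factor $1+o(1)$.

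*Regular steps.* Call a step *regular* if it is a $\theta$-step with $\theta=bg_*(z)/m$. At such a step, all three functions have derivative $O(m^2)$. So the negligible errors in Lemma 6 contribute $o(1)$, and Taylor's formula gives

$$\tilde r=(\tfrac12b\nu+o(1))g_*^2+o(1),\qquad\mathcal D\Phi=-(\nu+o(1))\,g_*\Phi'+\tfrac12(\Delta^2+o(1))\,\Phi''+o(1).\tag{20}$$

Using $\Phi_1'=g_*$, $g_*^2=g_*'-\omega$, $g_*'\ge0$ and $\nu>\Delta^2$, we obtain

$$\tilde r+\mathcal D(b\Phi_1)\le\tfrac12b\nu\,\omega(z)+o(1+z).\tag{21}$$

In the mean case, (19) and (20) give $\mathcal D\Phi_2=3\nu c_A(1-z)-\tfrac12\eta\Phi_2''+o(1+z)$. Together with (21), this yields

$$\mathcal D\Phi_2\le3\nu c_A(1-z)+o(1+z),\tag{22}$$

$$\tilde r+\mathcal D\big(b\Phi_1-\tfrac b3\Phi_2\big)\le\tfrac12b\nu c_A+\tfrac16b\eta\|\Phi_2''\|_\infty+o(1+z).\tag{23}$$

*All steps.* We claim that (21)–(23) hold at every step once $m^{-1/2}F$ is added to the function under $\mathcal D$. There are three cases.

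1. At a regular step, $\mathcal DF\le C$. Indeed, at small distance $s$ from an endpoint, both $g_*F'$ and $F''/2$ are asymptotic to $s^{-3}$. Since $\nu>\Delta^2$, (20) makes $\mathcal DF$ negative there. For large $z$, we have $g_*F'>0$ and $F''$ is bounded. In between, all terms are bounded.

2. At an up or down step, $z$ is at distance $\Theta(k^2/m)$ from an endpoint and moves inward by $\Theta(k/m)$. So $m^{-1/2}F$ falls by at least $c\sqrt m/k^3$. This dominates the loss, which is $O(k)$, and the changes in $\Phi_1$ and $\Phi_2$, which are $O(1)$.

3. The remaining steps have $\theta=k^{-3/2}<bg_*(z)/m$. They occur only in the mean case, with $z$ large. By Lemma 6, the quantities $\tilde r$, $\mathcal D\Phi_1$ and $\mathcal D\Phi_2$ are $O(z)$, as are the right sides of (21)–(23). On the other hand, $m^{-1/2}\mathcal DF\le-c\sqrt m\,k^{-3/2}z$, which dominates them.

This proves the claim.

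*Averaging.* For each $m$, the three modified functions are bounded below, because $\psi$ is bounded and $\Phi_2=O(1+z^{3/2})$. We may therefore take expectations, average over $j<J$, and let $J\to\infty$.

In the peak case, (21) and Lemma 7 give

$$m^2fS(A-A_{\min}(f))\le\frac{\pi^2\nu^2}{2f\sigma^2}+o(1).$$

In the mean case, (22) gives $\limsup_J\frac1J\sum_{j<J}\mathbb Ez_j\le1+o(1)$. Then (23) and Lemma 7 give

$$m^2fS(A-A_{\min}(f))\le\frac{c_A\nu^2}{2f\sigma^2}+\tfrac16b\eta\|\Phi_2''\|_\infty+o(1).$$

In each case, Lemma 7 bounds the relevant delay by $(1+o(1))m/H$. Taking $m=(1-\eta)Hd$ makes it at most $d$ for large $d$. Let $d\to\infty$ and then $\eta\downarrow0$, so that $\nu\to\Delta^2$. This gives the upper bounds, and completes the proofs of Theorems 4 and 5. ∎

**Example 2.** Take the channel of Example 1 and a Bernoulli($p$) source, operated at $f=f^\star$. Then $A_{\min}\approx2.135$ for every $p$. The table lists the limit of $d^2(A-A_{\min})$ for optimal codes.

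| $p$ | $f^\star$ | Mean delay | Peak delay |
|---|---|---|---|
| 0.5 | 1.215 | 1.88 | 9.82 |
| 0.4 | 1.179 | 0.331 | 1.73 |
| 0.3 | 1.071 | 0.0107 | 0.056 |
| 0.1 | 0.570 | 2.40 | no code exists |

The mean-delay coefficient vanishes at $p\approx0.238$.
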